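# Learn When to Persist: The Price of the Missed Item in a Stream Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Persistence problem of Georgiou, Karakostas, Kranakis and Krizanc, a stream of items passes through a buffer with two locations, and at each step an observer earns the value at the location she occupies. The Threshold algorithm observes every sufficiently valuable item twice, and so never sees the item behind it. Its guarantees beyond ratio $1/2$ assume a random stream and statistical advice. We ask whether an observer without advice can earn, on *every* stream, almost as much as the best threshold in hindsight. For streams of $n$ values in $[0,1]$ fixed in advance, and any given set of $m\ge 2$ thresholds, we give a randomized observer whose expected regret is $O(n^{2/3}(\log m)^{1/3}\log^2 n)$. For a worst-case set of thresholds this is optimal up to a factor $O(\log^3 n)$, for all $2\le m\le 2^n$. The exponent $2/3$ is necessary already for two thresholds and seven possible values, even though the observer moves free of charge. An observer who is shown the item she is about to miss has regret $O(\sqrt{n\log m})$, so the larger exponent is caused by the missed item alone.

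## 1 Introduction

Consider an inspector at a conveyor belt. She checks each part as it arrives, and she may walk one step with a part to check it again. By the time she is back, the next part has gone by unseen. Her instructions are to take the second look whenever the first was worth at least $T$. Nobody knows what the belt will carry today, so nobody knows how to set $T$. In the evening a supervisor replays a recording of the belt and finds the setting that would have worked best. Can the inspector make sure that she did almost as well?

The underlying problem is Persistence, introduced by Georgiou, Karakostas, Kranakis and Krizanc [12], and the inspector's rule is their *Threshold* algorithm. They show that on random permutations and uniform iid streams the median threshold is asymptotically $2/3$-competitive against the offline optimum, and that advice about the density of the values gives better ratios. On arbitrary streams, they show that no threshold guarantees more than $1/2$.

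In this work we keep the stream arbitrary and take the best Threshold algorithm as the benchmark. This is not a routine case of learning from expert advice. The location of a Threshold algorithm can depend on items arbitrarily far in the past. An observer who has missed one of them may know neither what that algorithm is earning nor where it stands.

**Related Work:** Reusing an observed value at the expense of later ones has been studied for iid inputs in mortal bandits [8] and in prophet inequalities over time [1]. We know of no earlier study of regret for Persistence.

General results on adversarial learning do not determine the rate. Exp4 [3] needs the current recommendation of every expert, and the bounds of Arora, Dekel and Tewari [2] need the influence of an action to last a bounded time. The closest work is that of Feige, Koren and Tennenholtz [11] on competing with finite-state policies under bandit feedback. A Threshold algorithm is such a policy, and their theorem gives regret $O(\sqrt m\, n\log\log n/\log^{1/4}n)$ here. They also prove a lower bound of $\Omega(n/\log^{3/2}n)$ for general policies. Emek, Lavi, Niazadeh and Shi [10] obtain polynomially smaller regret by combining an experts algorithm that rarely switches with a procedure that catches up with a given policy. We use the same two layers. In their model, however, the transition function is revealed after every round, even under bandit feedback. In Persistence the missed item hides it.

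Our algorithm also uses ideas from expert tracking [15, 3], label efficient prediction [6] and multilevel estimation [14], together with the Prod update [7] and the Shrinking Dartboard [13]. Our lower bound is a reduction from the theorem of Dekel, Ding, Koren and Peres [9] on bandits with switching costs. Its dependence on $m$ comes from a binary search argument as in [4].

### 1.1 High Level Summary of the Results & Outline of the Paper

Section 2 defines the model and states the results: up to logarithmic factors in $n$, the worst-case regret against $m$ thresholds is $n^{2/3}(\log m)^{1/3}$. It is asked in [12] how much power the observer gains from knowing the item she is about to miss. In terms of regret, the answer is that the exponent of $n$ drops from $2/3$ to at most $1/2$.

Section 3 contains the algorithm. We replace each threshold by a stronger competitor that may correct its location at a price $\lambda$. The score of this competitor splits into local terms, which can be sampled. The main step (Lemma 3) shows that these terms have a small sum of squares at the right price, because otherwise a lower price would be better. We therefore learn the price together with the threshold.

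Section 4 contains the lower bound. We construct streams on which one of two thresholds repeatedly takes a profit and pays for it later. An observer who joins this threshold risks paying for a profit she never took. One who leaves it gives up more, on average, than she saves. This creates a switching cost in a model that has none.

## 2 Preliminaries

### 2.1 Model & Problem Definition

The stream $v_1,\dots,v_n\in[0,1]$ is fixed before the observer tosses any coins. We set $v_0=0$. At step $t$:

1. The observer chooses $b_t\in\{0,1\}$, using only her coins and the values she has seen. Initially $b_1=0$.
2. Locations $L_0,L_1$ receive $v_t,v_{t-1}$. She sees and earns the value at $L_{b_t}$, and sees nothing else.

She knows $n$ and a set $\mathcal T$ of $m$ thresholds. Her *regret* on a stream is the largest payoff of Threshold$(T)$, defined below, over $T\in\mathcal T$, minus her expected payoff.

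Unlike [12], we do not restrict the observer to constant memory. Our algorithm stores $O(m\log^2 n)$ numbers, and our lower bound allows unlimited memory.

### 2.2 On Threshold Strategies

Threshold$(T)$ starts at $L_0$ and moves according to $b_{t+1}=f_t(b_t)$, where
$$f_t(0)=\mathbf 1[v_t\ge T],\qquad f_t(1)=0 .$$
When it moves to $L_1$, we say that it *follows* $v_t$.

One item can affect its whole run. On the stream $x,1,\frac12,1,\frac12,\dots$, Threshold$(\frac12)$ earns $1$ per step after the first if $x=0$, and $\frac12$ per step if $x=\frac12$. This causes no difficulty when nothing is missed.

**Observation 1.** *If the observer is also shown $v_t$ at every step $t$ that she spends at $L_1$, then she can achieve regret at most $\sqrt{(n/2)\ln m}$.*

Indeed, she then knows the location of every Threshold algorithm before each step, and its payoff afterwards. The standard bound for exponential weights [5, Theorem 2.2] applies.

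### 2.3 Regret Analysis for General Input Streams – A Summary of the Results

Our first result is that thresholds can be learned without this extra information.

**Theorem 1.** *For every $n\ge3$ and every set of $m\ge2$ thresholds, there is a randomized observer whose regret on every stream in $[0,1]^n$ is*
$$O\big(n^{2/3}(\log m)^{1/3}\log^2 n\big).$$

The second shows that the dependence on both $n$ and $m$ is nearly optimal.

**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le m\le 2^n$, there are $m$ thresholds and a set $\mathcal A\subset[0,1]$ of at most $m+5$ values such that every randomized observer has regret at least*
$$c\,n^{2/3}(\log m)^{1/3}/\log n$$
*on some stream in $\mathcal A^n$. For $m=2^n$ the regret is at least $cn$.*

In [12] the items come from a set of $k$ possible values, so there are at most $k+1$ different Threshold algorithms. For a worst-case known set of $k$ values, with $7\le k\le 2^n$, the optimal regret is therefore $n^{2/3}(\log k)^{1/3}$ up to powers of $\log n$. The last sentence of Theorem 2 shows that sublinear regret against all real thresholds is impossible when the values are unrestricted.

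## 3 Learning on General Input Streams

This section proves Theorem 1. We first introduce the stronger competitors and study their scores, and then we learn among them. All intervals are sets of consecutive steps in $[1,n]$. Throughout,
$$d=\lfloor\log_2 n\rfloor+1,\qquad K=10\ln n\le 7d .$$

### 3.1 Performance of Threshold Algorithms with Repairs

The *gain* of an observer on an interval $J$ is $\sum_{t\in J}b_t(v_{t-1}-v_t)$, which is her payoff minus the payoff of staying at $L_0$. For $J=[s,e]$ and any numbers $\pi_t$ with $\pi_s=0$, summation by parts gives
$$\sum_{t\in J}\pi_t(v_{t-1}-v_t)=\sum_{t\in J}v_t(\pi_{t+1}-\pi_t)-\pi_{e+1}v_e. \tag{1}$$
Accordingly, for a fixed threshold $T$ we set $g_t(b)=v_t(f_t(b)-b)$, that is,
$$g_t(0)=v_t\mathbf 1[v_t\ge T],\qquad g_t(1)=-v_t .$$

**Definition 1.** *A path on an interval $J$ is a sequence $(c_t)_{t\in J}$ of bits. It makes a repair at $t$ if $t,t+1\in J$ and $c_{t+1}\ne f_t(c_t)$. Its score at price $\lambda\ge1$ is $\sum_{t\in J}g_t(c_t)$ minus $\lambda$ for each repair. The maximum score of a path on $J$ is denoted by $H_{T,\lambda}(J)$.*

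We omit subscripts when they are clear. Note that $H(J)\le|J|$, and that $H(J)$ depends only on the items $v_t$ with $t\in J$. Threshold$(T)$ makes no repairs, so (1) implies, for every $\lambda$,
$$H_{T,\lambda}([1,n])\ \ge\ \text{gain of Threshold}(T). \tag{2}$$

The score can nearly be attained online. We prove the following in the Appendix.

**Lemma 1.** *For every $T$ and $1\le\lambda\le n$ there is a randomized online procedure Track$(T,\lambda)$ that can be started at any step, begins at $L_0$, and uses only the values it sees at $L_0$. On every fixed interval $J$ beginning at its starting step, its expected gain is at least*
$$H_{T,\lambda}(J)-K|J|/\lambda-2\lambda .$$

Next we split the score into local terms. A *dyadic interval* is an interval of the form $[(a-1)2^j+1,\,a2^j]\subseteq[1,n]$. There are $d$ possible lengths. The letter $I$ always denotes a dyadic interval. Its *defect* is
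$$\Delta(I)=\begin{cases}1-H(I)&\text{if }|I|=1,\\ H(I')+H(I'')-H(I)&\text{if $I$ has halves }I',I''.\end{cases}$$

**Lemma 2.** *We have $0\le\Delta(I)\le\min\{\lambda,|I|\}$. Moreover, for every interval $J$,*
$$|J|-\sum_{I\subseteq J}\Delta(I)-2d\lambda\ \le\ H(J)\ \le\ |J|-\sum_{I\subseteq J}\Delta(I).$$

*Proof.* Let the interval $J''$ directly follow the interval $J'$. Then
$$0\le H(J')+H(J'')-H(J'\cup J'')\le\min\{\lambda,\,2|J''|\}. \tag{3}$$
For the left inequality, restrict an optimal path on the union to the two parts. For the bound $\lambda$, concatenate optimal paths on the parts. For the bound $2|J''|$, extend an optimal path on $J'$ without repairs, which adds at least $-|J''|$, and use $H(J'')\le|J''|$.

Together with $0\le H(\{t\})\le1$, this proves the first claim. For dyadic $J$ the defects telescope, and $H(J)=|J|-\sum_{I\subseteq J}\Delta(I)$. A general $J$ is the disjoint union of its maximal dyadic subintervals, of which there are at most $2d$. Joining them by (3) proves the second claim. ∎

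By Lemma 1, the net value of the price $\lambda$ is about $H_{T,\lambda}([1,n])-Kn/\lambda$. A price that maximizes this value has few large defects.

**Lemma 3.** *Fix the stream and $T$. Let $\Lambda=\{1,2,4,\dots,\lambda_{\max}\}$ with $\lambda_{\max}\le n$, and let $\lambda$ maximize $H_{T,\lambda}([1,n])-Kn/\lambda$ over $\Lambda$. Then*
$$\sum_I\Delta_{T,\lambda}(I)^2=O(d^3n).$$

*Proof.* Fix one length, and a power of two $x$ with $1\le x\le\lambda$. Suppose that $r$ dyadic intervals of this length have $\Delta_{T,\lambda}(I)\ge4x$. They are disjoint, and none is a singleton.

Take an optimal path on $[1,n]$ at price $\lambda$. On each of the $r$ intervals, replace it by the concatenation of optimal paths, at price $\lambda$, on the two halves. A removed piece had score at most $H_{T,\lambda}(I)$. The two inserted pieces have total score $H_{T,\lambda}(I)+\Delta_{T,\lambda}(I)$, and inserting them creates at most three further repairs.

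Now evaluate the new path at price $x$. No repair becomes more expensive, so
$$H_{T,x}([1,n])\ge H_{T,\lambda}([1,n])+r(4x-3x).$$
By the choice of $\lambda$ we get $rx\le Kn/x$. Hence the intervals of this length with defect in $[4x,8x)$ contribute at most $64x^2r\le64Kn$ to the sum of squares.

Defects are at most $\lambda$, so at most $d$ choices of $x$ cover all defects that are at least $4$. Smaller defects contribute at most $16n$. Summing over the $d$ lengths gives at most $d(64Kdn+16n)=O(d^3n)$. ∎

### 3.2 Regret Analysis for General Input Streams

Let $\varepsilon=(\ln m/n)^{1/3}$. We must show that the regret is $O(d^2\varepsilon n)$. Regret never exceeds $n$, so we may assume $\varepsilon d<1$. Let $\lambda_{\max}$ be the largest power of two that is at most $1/\varepsilon$; note that $\lambda_{\max}\le n$. Set $\eta=\varepsilon^2/(16d)$.

An *expert* is a pair $i=(T,\lambda)\in\mathcal T\times\Lambda$. There are at most $md$ experts. The algorithm marks some dyadic intervals at random. The loss of expert $i$ at step $t$, and its estimate, are
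$$\ell_t(i)=\frac K\lambda+\sum_{I\text{ ends at }t}\Delta_i(I),\qquad
\hat\ell_t(i)=\frac K\lambda+\frac1\varepsilon\sum_{\substack{I\text{ ends at }t\\ I\text{ marked}}}\Delta_i(I).$$
By Lemma 2, $0\le\hat\ell_t(i)\le K+d/\varepsilon^2\le 8d/\varepsilon^2$, so $\eta\hat\ell_t(i)\le\frac12$.

> **Learning Algorithm$(\mathcal T)$**
>
> Mark each dyadic interval, when it begins, independently with probability $\varepsilon$. Draw $i_1$ from the uniform distribution $\mu_1$ on the experts, and start Track$(i_1)$. At each step $t$:
>
> 1. **If** $t$ lies in a marked interval **then** occupy $L_0$, **else** occupy the location chosen by Track. If Track chose $L_0$, give it $v_t$.
> 2. Compute $\hat\ell_t$, and let $\mu_{t+1}(i)$ be proportional to $\mu_t(i)(1-\eta\hat\ell_t(i))$.
> 3. With probability $1-\eta\hat\ell_t(i_t)$, set $i_{t+1}=i_t$ and let Track continue. Otherwise draw $i_{t+1}$ from $\mu_{t+1}$ and start a new copy of Track$(i_{t+1})$ with fresh coins.

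The observer sees every item of a marked interval, so she can compute $\hat\ell_t$. A two-state dynamic program does this with $O(1)$ numbers per expert and length. She is also at $L_0$ whenever Track chooses $L_0$. Thus Track receives all the input it needs, and the marks do not affect its run.

*Proof of Theorem 1.* Call the lifetime of one copy of Track a *phase*, and let $S$ be the number of phases. The phases and their experts are independent of the coins of Track. We may therefore condition on them and apply Lemma 1 to each phase. Defects are nonnegative, so by Lemma 2 the expected gain of Track on a phase $J$ with expert $i=(T,\lambda)$ is at least
$$|J|-\sum_{I\subseteq J}\Delta_i(I)-\frac{K|J|}\lambda-(2d+2)\lambda\ \ge\ \sum_{t\in J}(1-\ell_t(i))-\frac{2d+2}\varepsilon .$$
The expected number of steps in marked intervals is at most $\varepsilon dn$, and overruling Track costs at most $1$ per step. Hence
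$$\mathbb E[\text{gain}]\ \ge\ n-\mathbb E\sum_t\ell_t(i_t)-\frac{2d+2}\varepsilon\,\mathbb E[S]-\varepsilon dn. \tag{4}$$

Given the marks, $i_t$ has distribution $\mu_t$. This follows by induction from
$$\mu_t(i)(1-\eta\hat\ell_t(i))+\eta\langle\mu_t,\hat\ell_t\rangle\,\mu_{t+1}(i)=\mu_{t+1}(i).$$
Moreover, $\mu_t$ depends only on the marks of intervals that end before $t$. Therefore
$$\mathbb E\,\ell_t(i_t)=\mathbb E\langle\mu_t,\ell_t\rangle=\mathbb E\langle\mu_t,\hat\ell_t\rangle .$$
Using $\Delta_i(I)\le|I|$, we obtain
$$\mathbb E[S]\le1+\eta\,\mathbb E\sum_t\ell_t(i_t)\le1+\eta(K+d)n=O(\varepsilon^2n),$$
where the last step uses $\varepsilon^2n\ge\ln2$. So the last two terms of (4) are $O(d\varepsilon n)$.

Now fix $T\in\mathcal T$, choose $\lambda$ as in Lemma 3, and let $i^*=(T,\lambda)$. We have
$$1\ge\mu_{n+1}(i^*)\ge\frac1{md}\prod_t\frac{1-\eta\hat\ell_t(i^*)}{1-\eta\langle\mu_t,\hat\ell_t\rangle}.$$
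Take logarithms and use $-y-y^2\le\ln(1-y)\le-y$ for $y\in[0,\frac12]$. Taking expectations then gives
$$\mathbb E\sum_t\ell_t(i_t)\le\sum_t\ell_t(i^*)+\frac{\ln(md)}\eta+\eta\sum_t\mathbb E\big[\hat\ell_t(i^*)^2\big]. \tag{5}$$
Since $\ln m=\varepsilon^3n$, the middle term is $O(d^2\varepsilon n)$. For the last term, write each second moment as the squared mean plus the variance. The marks are independent and at most $d$ intervals end at any step, so Lemma 3 and $d<1/\varepsilon$ give
$$\sum_t\mathbb E\big[\hat\ell_t(i^*)^2\big]\le(d+1)K^2n+\Big(d+1+\frac1\varepsilon\Big)\sum_I\Delta_{i^*}(I)^2=O(d^3n/\varepsilon).$$
Thus the last term of (5) is also $O(d^2\varepsilon n)$.

Finally, by Lemma 2, the choice of $\lambda$, and (2),
$$\begin{aligned}n-\sum_t\ell_t(i^*)&\ge H_{T,\lambda}([1,n])-\frac{Kn}\lambda\ \ge\ H_{T,\lambda_{\max}}([1,n])-\frac{Kn}{\lambda_{\max}}\\&\ge\text{gain of Threshold}(T)-2K\varepsilon n .\end{aligned}$$
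Combining this with (4) and (5) proves the theorem. ∎

The proof never uses the order of the values. It applies unchanged to any $m$ rules of the form "follow $v_t$ if $v_t\in B$, then return to $L_0$", with $B\subseteq[0,1]$.

## 4 Input Streams with Hidden Debts

This section proves Theorem 2. For convenience we use the values $-21,-17,0,1,2,5,6$. Every observer earns exactly one value per step, so mapping values and thresholds by $v\mapsto(v+21)/27$ divides the regret by $27$.

### 4.1 Performance of Online Algorithms on a Segment

An *epoch* consists of the two items $-21,0$, followed by $N$ random *segments*. Let $\theta=1/100$. Segment $i$ has parameters $x_i^0,x_i^1\in[0,1]$ and is generated with fresh randomness as follows.

Draw a fair bit $s_i$ and, independently, an integer $G\ge0$ with $\mathbb P[G=j]=2^{-j-1}$. Then $G$ has mean $1$ and variance $2$. Given these, draw $h\in\{1,2\}$ and $w\in\{5,6\}$ independently, with
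$$\mathbb P[h=2]=\tfrac12+2\theta s_ix_i^0,\qquad \mathbb P[w=6]=\tfrac12+\theta x_i^1 .$$
With $s_0=0$, and with exponents denoting repetition, the segment is
$$\begin{array}{ll} w,\ (h,w)^G,\ 0&\text{if }s_i=1\quad(\textit{rich}),\\[2pt] -17-4s_{i-1},\ (h,-21)^G,\ 0&\text{if }s_i=0\quad(\textit{poor}).\end{array}$$
The term $-4s_{i-1}$ is the *debt* left by the previous segment.

The items $h$ and $0$ are *safe*, and the others are *risky*. The steps of a segment are those at which its items arrive. At each such step the buffer holds one safe and one risky item. The observer's *excess* at that step is her payoff minus the value of the safe item.

Two strategies matter. Both are at $L_0$ at the second step of the epoch.

- *Strategy 0* moves as Threshold$(0)$. It takes the safe item at every step of every segment.
- *Strategy 1* moves as Threshold$(1)$. In a rich segment it always takes the risky item. In a poor segment it takes the risky item at the first step, and the safe item afterwards.

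Let $a_i=1$ if the observer is at $L_0$ at the first step of segment $i$, so that she takes the risky item, and let $a_i=0$ otherwise. Define $a_{N+1}$ in the same way at the step after the epoch. Strategy $a$ has $a_i=a$ for all $i$.

We charge each debt to the segment that caused it, by setting
$$Y_i=(\text{total excess in segment }i\text{, computed without the debt term})-2s_ia_{i+1}.$$
For $i<N$, the observer pays at least $4s_ia_{i+1}(1-s_{i+1})$ in debt during segment $i+1$, with equality for the two strategies. The bit $s_{i+1}$ is independent of $(s_i,a_{i+1})$. Thus, for fixed parameters,
$$\mathbb E[\text{total excess}]\le\sum_{i=1}^N\mathbb E[Y_i]+2, \tag{6}$$
and for each of the two strategies the expected total excess is at least $\sum_i\mathbb E[Y_i]$.

Strategy 0 has $Y_i=0$. Strategy 1 has $Y_i=2w+2G(w-h)-2$ in a rich segment and $Y_i=-17$ in a poor one, so its expectation is
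$$2\big(\tfrac{11}2+\theta x_i^1\big)-\big(\tfrac32+2\theta x_i^0\big)-1-\tfrac{17}2=2\theta(x_i^1-x_i^0). \tag{7}$$

Let $D_i$ be the event that the observer *deviates*, meaning that at some step of segment $i$ her location differs from that of strategy $a_i$. Let $U_i$ be the event that $a_i=0$ and $a_{i+1}=1$. Both events are costly.

**Lemma 4.** *Condition on the parameters, on the observer's coins, and on the stream before segment $i$. These determine $a_i$. Then*
$$\mathbb E[Y_i]\le2\theta a_i(x_i^1-x_i^0)-\tfrac12\,\mathbb P[D_i\cup U_i].$$

*Proof.* For $j=1,\dots,G+1$, let *pair* $j$ consist of the step at which the $j$-th safe item of the segment arrives, and the step after it. The second step of the last pair lies outside the segment. We regard $a_{i+1}=1$ as taking the risky item at that step, with contribution $-2s_i$ to $Y_i$. A safe item always contributes $0$.

Suppose first that the segment is rich, and condition on $h$ and $w$. Taking the risky item contributes $w-h\ge3$ at each step of a pair that is not last. In the last pair it contributes $w$ at the first step and $-2$ at the second. Given the history before a pair, that pair is last with probability $\frac12$. We compare the observer, in this pair, with one who takes the risky item twice.

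- If she takes the safe item at the first step, she loses at least $3$ there and saves at most $2$ at the second step.
- If she takes the risky item at the first step, she sees $w$ and does not learn whether the pair is last. Taking the safe item at the second step then loses at least $\frac12\cdot3-\frac12\cdot2=\frac12$ in expectation.

So each pair in which she does not take the risky item twice costs her at least $\frac12$ in conditional expectation. In particular, from the start of any pair of a rich segment, her expected remaining contribution is at most that of always taking the risky item, namely
$$2(w-h)+w-2\le14. \tag{8}$$

**Case $a_i=1$.** Here $U_i$ is empty. In a rich segment, a deviation produces at least one costly pair. In a poor segment, each deviating step takes a risky item in place of a safe one and loses at least $17$. The claim follows from (7).

**Case $a_i=0$.** The event $D_i\cup U_i$ occurs exactly when she takes a risky item in some pair. Otherwise $Y_i=0$. Condition on $h$ and on the first step $\tau$ at which she does so. If $\tau$ is the second step of a pair, condition also on whether that pair is last.

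Before $\tau$ she has seen only safe items. So the conditioning depends only on $h$ and $G$, and it gives no information about whether a pair beginning at or after $\tau$ is last. The variable $G$ is independent of $(s_i,h)$. Each value of $h$ has probability $\frac12$ if $s_i=0$, and probability in $[0.48,0.52]$ if $s_i=1$. Hence the segment is poor with conditional probability at least $0.49$, and rich with conditional probability at least $0.48$.

No contribution in a poor segment is positive. Using (8), we bound the conditional expectation of $Y_i$ as follows.

- If $\tau$ is the first step of pair $1$, it is at most $0.49(-17)+0.51\cdot14<-\frac12$.
- If $\tau$ is the second step of the last pair, it is at most $0.48(-2)<-\frac12$.
- Otherwise the risky item at $\tau$ is $-21$ if the segment is poor, and contributes at most $5$ before the next pair if $\tau$ is a second step of a rich segment. The expectation is at most $0.49(-21)+0.51(5+14)<-\frac12$.

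This proves the claim. ∎

### 4.2 Regret Analysis for Streams with Hidden Debts

In the two-armed bandit problem with $M$ rounds, a player pulls an arm $\alpha_t\in\{0,1\}$ in round $t$ and sees only its reward $\rho_t(\alpha_t)\in[0,1]$. We use the following result.

**Theorem 3 (Dekel, Ding, Koren and Peres [9, Theorem 2]).** *For every $M\ge6$ there is a distribution over reward tables $\rho$ such that every player satisfies*
$$\mathbb E\Big[\max_a\sum_t\rho_t(a)-\sum_t\rho_t(\alpha_t)+\#\{t<M:\alpha_{t+1}\ne\alpha_t\}\Big]\ge\frac{M^{2/3}}{100\log_2M}-1 .$$

The theorem is stated in [9] for losses and deterministic players, and it extends to randomized players by averaging. We subtract $1$ because [9] counts the first pull as a switch.

We now choose the parameters of an epoch. Draw $\rho$ from Theorem 3 with $M=2N$, and let $a^*$ be its best arm, with ties broken towards $0$. For each $i$, an independent fair coin assigns one of the rounds $2i-1,2i$ to arm $0$ and the other to arm $1$. Let $x_i^a$ be the reward of arm $a$ in the round assigned to it.

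**Lemma 5.** *There are absolute constants $c_1>0$ and $N_0$ such that, for $N\ge N_0$ and after any fixed prefix with values in $[-21,6]$, the expected payoff of every observer during the epoch is at least $c_1N^{2/3}/\log N$ below that of strategy $a^*$.*

*Proof.* Write $\bar\rho_i(a)=\rho_{2i-1}(a)+\rho_{2i}(a)$, and set
$$Q=\mathbb E\sum_{i=1}^N\big(\bar\rho_i(a^*)-\bar\rho_i(a_i)\big),\qquad P=\sum_{i=1}^N\mathbb P[D_i\cup U_i].$$
The $i$-th assignment coin is independent of $(\rho,a_i)$, so $2\,\mathbb E\sum_i(x_i^{a^*}-x_i^{a_i})=Q$. By (6), (7) and Lemma 4, the expected difference in payoffs is at least
$$\theta Q+P/2-O(1), \tag{9}$$
where the constant includes the two opening steps.

We construct a bandit player who simulates the observer, with her coins drawn in advance. At the start of segment $i$ the player knows $a_i$. He draws $s_i$, $G$ and the assignment coin. He then tries the observer on the segment with each of the four values of $(h,w)$, and calls the segment *critical* if she deviates in at least one trial. Whatever $\rho$ is, each of the four values has conditional probability at least $0.48\cdot0.49>\frac15$. So segment $i$ is critical with probability at most $5\,\mathbb P[D_i]$.

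If the segment is critical, he pulls in rounds $2i-1,2i$ the arms assigned to them. He learns $x_i^0$ and $x_i^1$, and draws $(h,w)$ from the correct distribution.

Otherwise he pulls $a_i$ twice and learns $x_i^{a_i}$. This suffices to generate everything the observer sees, because she does not deviate. If $a_i=0$, she sees only $h$ and $0$, and the distribution of $h$ does not involve $x_i^1$. If $a_i=1$ and the segment is rich, she sees only $w$, whose distribution does not involve $x_i^0$. The items of a poor segment involve neither parameter.

The simulated run therefore has the correct joint distribution with $\rho$.

Compare this player with one who always pulls $a_i$ twice. The latter switches at most $1+2\sum_i\mathbf 1[U_i]$ times. A critical segment changes one pull, which loses at most $1$ in reward and adds at most two switches. Theorem 3 now gives
$$Q+17P+1\ \ge\ Q+15\sum_i\mathbb P[D_i]+2\sum_i\mathbb P[U_i]+1\ \ge\ \frac{(2N)^{2/3}}{100\log_2(2N)}-1 .$$
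Since $\theta Q+P/2\ge\theta(Q+17P)$, the lemma follows from (9) for large $N_0$. ∎

*Proof of Theorem 2.* Let $n\ge n_0=12N_0$, and set
$$q=\min\Big\{\lfloor\log_2m\rfloor,\Big\lfloor\frac n{12N_0}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac n{12q}\Big\rfloor\ge N_0,\qquad\kappa=\frac1{n2^q}.$$
Let $\mathcal T$ contain the thresholds $\kappa u$ for $u=0,\dots,2^q-1$, and complete it arbitrarily to $m$ thresholds.

Concatenate $q$ independent epochs, with best arms $a_1^*,\dots,a_q^*$. In epoch $j$, replace every item $0$ by $\kappa u_j$, where
$$u_j=\sum_{l<j}a_l^*2^{q-l}+2^{q-j}-1 .$$
Since $0\le u_j\le2^q-2$, all items lie in a fixed set of at most $m+5$ values.

Let $u^*=\sum_la_l^*2^{q-l}$. Then $u^*\le u_j$ if and only if $a_j^*=0$. So Threshold$(\kappa u^*)$ follows the item $\kappa u_j$ exactly when $a^*_j=0$. It follows every item of value at least $1$ that it sees at $L_0$, and no negative item. In particular, it is at $L_0$ at the second step of each epoch. Hence this one threshold plays strategy $a_j^*$ in epoch $j$, for every $j$.

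When computing payoffs, we count the replaced items as $0$. This changes the regret over $n$ steps by at most $1$. Given all the randomness of the earlier epochs, $u_j$ is a constant, so Lemma 5 applies to epoch $j$. Over the $q$ epochs, the observer falls behind Threshold$(\kappa u^*)$ by at least $c_1qN^{2/3}/\log N$ in expectation.

It remains to fix the length. The total length $X$ of the epochs has mean $q(2+4N)\le n/2$ and variance $8qN\le n$. Therefore
$$\mathbb E[(X-n)^+]\le\frac{\operatorname{Var}X}{n-\mathbb EX}\le2 .$$
In the argument above, let the observer stay at $L_0$ after step $n$. Now cut the stream at length $n$, or pad it to length $n$ with items $-21$. Cutting changes the expected regret by at most $54$. Padding changes it by at most $27$, because after the first padding step both locations hold $-21$. These constants are absorbed by enlarging $N_0$.

Thus on some stream the regret is
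$$\Omega\big(qN^{2/3}/\log N\big)=\Omega\big(n^{2/3}q^{1/3}/\log N\big).$$
For $m\le2^n$ we have $q=\Omega(\log m)$ and $N\le n$. For $m=2^n$ we have $q=\Omega(n)$ and $N\le2N_0$. Rescaling to $[0,1]$ proves both claims. ∎

## 5 Open Problems

Our bounds differ by a factor $O(\log^3n)$, and we do not know the right power of $\log n$. The lower bound uses seven values. What is the smallest number of values that forces the exponent $2/3$? Theorem 1 also assumes a stream fixed in advance, and uses more than the constant memory allowed in [12]. We do not know whether either restriction can be removed.

Larger buffers seem to need a new idea. The proof of Lemma 1 uses the fact that a Threshold algorithm has only two states. With three or more locations, an observer who has missed an item can confuse the remaining states with one another. Is the exponent still $2/3$? The same question arises with two locations when the benchmark is a given family of finite-state observers.

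## A Parts Omitted from Section 3.1

### A.1 Proof of Lemma 1

If $\lambda\le K$, Track stays at $L_0$. Its gain is $0$, which suffices because $H(J)\le|J|$.

Otherwise let $\gamma=(\ln n)/\lambda\in[\frac1n,\frac1{10})$ and $Z=\frac12\ln(1/\gamma)$. Then
$$2Z\le\gamma\lambda,\qquad 1-\tanh Z=\frac{2\gamma}{1+\gamma}\in[\gamma,2\gamma]. \tag{10}$$
Track keeps a guess $r_t\in\{0,1\}$ of the better location and a confidence $z_t\in[0,Z]$. Both are initially $0$. Write $p_t=\tanh z_t$ and $\pi_t=r_tp_t$.

> **Track$(T,\lambda)$, step $t$**
>
> 1. Choose $b_t=1$ with probability $\pi_t$, and $b_t=0$ otherwise.
> 2. Set $\hat g_t=g_t(r_t)(1-b_t)/(1-\pi_t)$, and $(r,z)=(r_t,\ z_t+\gamma\hat g_t)$.
> 3. **If** $z<0$ **then** replace $(r,z)$ by $(1-r,-z)$.
> 4. Set $r_{t+1}=f_t(r)$.
> 5. Set $z_{t+1}=\min\{z,Z\}$.

If $b_t=0$, Track sees $v_t$ and can carry out every line. If $b_t=1$, then $r_t=1$, $\hat g_t=0$ and $r_{t+1}=0$, so it needs no value. By (10), $\gamma|\hat g_t|\le1$. Given the past,
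$$\mathbb E[\hat g_t]=g_t(r_t),\qquad\mathbb E|\hat g_t|\le1,\qquad(1-p_t^2)\,\mathbb E[\hat g_t^2]\le2. \tag{11}$$

Fix an optimal path $(c_t)$ on $J$, and extend it by one step without a repair. Let $\sigma_t=1$ if $c_t=r_t$, and $\sigma_t=-1$ otherwise. Since $g_t(0)+g_t(1)\le0$,
$$g_t(c_t)\le\sigma_tg_t(r_t). \tag{12}$$

We use the potential $\Phi_t=\varphi(\sigma_tz_t)$, where $\varphi(u)=\ln(1+e^{-2u})$. The function $\varphi$ is positive, decreasing and convex, and
$$\varphi'(u)=\tanh u-1,\qquad\varphi''(u)=1-\tanh^2u,\qquad\varphi(-u)=\varphi(u)+2u .$$
Also $\varphi''(u+y)\le e^2\varphi''(u)$ for $|y|\le1$. We follow the potential through one step, always taking the sign $\sigma$ from the current guess and the current location of the path.

- By Taylor's theorem, line 2 increases it by at most $\gamma(p_t-\sigma_t)\hat g_t+\frac{e^2}2\gamma^2(1-p_t^2)\hat g_t^2$.
- Line 3 changes the signs of both $\sigma$ and $z$, which has no effect.
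- Along with line 4, move the path to $f_t(c_t)$. Equal locations stay equal, so $\sigma$ can only change from $-1$ to $1$. Since now $z\ge0$, the potential does not increase.
- Line 5 lowers $z$ by at most $\gamma|\hat g_t|$, and only within $[Z,\infty)$. This increases the potential by at most $|\varphi'(Z)|\,\gamma|\hat g_t|\le2\gamma^2|\hat g_t|$.
- If the path makes a repair at $t$, the potential increases by at most a further $2Z\le\gamma\lambda$.

By (11) and $e^2+2<10$,
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le\gamma\,\mathbb E\big[(p_t-\sigma_t)g_t(r_t)\big]+10\gamma^2+\gamma\lambda\,\mathbf 1[\text{repair at }t].$$
The potential starts at $\ln2$ and stays positive. Sum over $J$, divide by $\gamma$, and use (12). Since $10\gamma=K/\lambda$ and $(\ln2)/\gamma\le\lambda$, we obtain
$$\mathbb E\sum_{t\in J}p_tg_t(r_t)\ \ge\ H(J)-K|J|/\lambda-\lambda. \tag{13}$$

It remains to compare this sum with the gain. We claim that $\pi_{t+1}\ge p_tf_t(r_t)$. This is clear if $f_t(r_t)=0$. Otherwise $r_t=0$ and $\hat g_t=v_t\ge0$, so $r_{t+1}=1$ and $z_{t+1}\ge z_t$, which proves the claim. Consequently,
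$$v_t(\pi_{t+1}-\pi_t)\ge p_tv_t(f_t(r_t)-r_t)=p_tg_t(r_t).$$
The expected gain of Track is $\mathbb E\sum_{t\in J}\pi_t(v_{t-1}-v_t)$. By (1), it is at least the left side of (13) minus $1$. Since $\lambda\ge1$, the lemma follows. ∎
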